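# A Short Proof of Identifiability of a Joint Distribution from Multiple Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Geng and Wang gave an algorithm for checking whether a family of marginal and conditional distributions identifies a discrete joint distribution. Their main theorem states that it does whenever the algorithm returns the empty set. We prove this theorem in one paragraph, without lemmas, by showing that the ratio of two candidate distributions depends on no variable. We assume that the conditional tables selected by the algorithm, other than the first, have no zero entries. The original proof uses this assumption implicitly, and the theorem is false if it is dropped. We also prove the converse for the class of positive distributions, when every variable has at least two values.

## 1 Introduction

Studies of one population often record different variables and use different sampling designs. A case-control study describes exposure given disease, while a follow-up study describes disease given exposure. Before such databases are combined, one needs to know whether they determine the joint distribution at all. Jia, Geng and Wang [8] proposed an algorithm that deletes variables in successive rounds, and showed that the joint distribution is identifiable if all variables are deleted [8, Theorem 1].

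Related uniqueness questions have a long history. When each variable is given conditionally on all the others, a positive joint distribution is recovered by the telescoping product of Brook [5] and Besag [3]. General families of marginals and conditionals were studied by Gelman and Speed [6] and by Arnold, Castillo and Sarabia [1]; we rely on the account of these works in [9]. Wang and Ip [10] approach uniqueness by decomposing conditional densities into dependence functions. For the algorithm of [8], the only earlier correctness proof that we know is the original one. It inverts sums of quotients of conditional tables (Lemmas 1 and 2 there), extends the inversion to tables on different sets of variables (Lemma 4), multiplies the results together (Corollary 1), and iterates this construction.

In this paper we compare two candidate distributions and reconstruct nothing. Each database supplies a ratio of marginal probabilities that does not involve its observed variables. A single summation shows that the ratios of the selected databases coincide, so their common value is constant. This replaces all three lemmas and the corollary.

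The underlying principle is classical: the ratio of two distributions with a common full conditional is a function of the conditioning variables. It appears in the factorization criterion for sufficiency and in the theory of Gibbs measures [7, Chapter 7]. Related ideas are the trivial intersection of σ-fields in Gibbs sampling [2] and the change of measure in Borkar's proof of the Hammersley–Clifford theorem [4]. Our observation is that the selection rule of [8] is exactly what lets this principle pass to databases with missing variables. We claim only the simplification of the proof, and no priority for the identifiability criterion or its converse.

Section 2 fixes the notation. Section 3 states the algorithm and proves the theorem. Section 4 proves the converse, which is not needed for the main proof. Section 5 shows by an example that positivity cannot be omitted.

## 2 Notation and Definitions

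Let $V$ be a nonempty finite set of variables, each with a finite or countable range. A configuration assigns to each variable any value in its range. For a distribution $P$ and $S\subseteq V$, we regard the marginal $P(S)$ as a function of the whole configuration, with $P(V)=P$ and $P(\emptyset)=1$. Equations and inequalities between functions are meant at every configuration.

A function is *free of* $S$ if changing the value of one variable in $S$ never changes the function. Variables can be changed one at a time, so such a function can be taken outside a sum over the values of $S$, and a function free of $V$ is constant.

As in [8], a database $[B_k|A_k]$, $k=1,\dots,K$, has disjoint sets $A_k$ of designed variables and $B_k$ of observed variables, and $V_k=A_k\cup B_k\subseteq V$. It provides the table $P(B_k|A_k)=P(V_k)/P(A_k)$. We assume throughout that $P(A_k)>0$, so that this table is defined.

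**Definition 1.** A distribution $Q$ *matches* $P$ on the databases if

$$Q(V_k)=P(B_k|A_k)\,Q(A_k),\qquad k=1,\dots,K. \tag{1}$$

The distribution $P$ is *identifiable* by the databases if no distribution other than $P$ matches it.

Any $Q$ with the same conditional tables as $P$ satisfies (1), so this gives identifiability in the sense of [8]. No positivity is required of $Q$.

## 3 A Sufficient Condition for Identifiability

The algorithm of [8] can be stated as follows.

**Algorithm:** Delete variables using the databases.

1. Start with $t=0$ and $V^{(0)}=V$.
2. Select a database $[B_i|A_i]$ with $V^{(t)}\subseteq V_i$ and $B_i\cap V^{(t)}\ne\emptyset$. If there is none, stop and return $V^{(t)}$.
3. Put $V^{(t+1)}=V^{(t)}\setminus B_i$, increase $t$ by one, and go to Step 2.

The formulation in [8] also removes the deleted variables from every database, leaving $[B_k\cap V^{(t)}\,|\,A_k\cap V^{(t)}]$. Its test is therefore $V^{(t)}\subseteq V_i$, and its update is $V^{(t+1)}=A_i\cap V^{(t)}=V^{(t)}\setminus B_i$, as above. Our requirement $B_i\cap V^{(t)}\neq\emptyset$ only skips rounds that change nothing.

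Given a run, we renumber the databases so that it selects $1,\dots,m$ in this order. Then $V^{(t)}=V\setminus(B_1\cup\dots\cup B_t)$, and a run that returns the empty set satisfies

$$V\setminus V_k\subseteq B_1\cup\dots\cup B_{k-1}\quad(1\le k\le m),\qquad B_1\cup\dots\cup B_m=V. \tag{2}$$

In words, every variable missing from a selected database is observed in an earlier one, and every variable is eventually observed. In particular, $V_1=V$.

*Example 1.* In [8, Example 1], $V=\{1,\dots,7\}$ and the run selects $[456|1237]$, $[147|23]$, $[2|1347]$ and $[3|45]$. Their sets of missing variables are $\emptyset$, $\{5,6\}$, $\{5,6\}$ and $\{1,2,6,7\}$, in agreement with (2).

**Theorem 1.** *Suppose that the algorithm returns the empty set after selecting databases $1,\dots,m$, and that $P(V_k)>0$ for $2\le k\le m$ (as holds for every positive $P$). Then $P$ is identifiable by the databases.*

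*Proof.* Let $Q$ match $P$, and put $r_k=Q(A_k)/P(A_k)$. Then $r_k$ is free of $B_k$, and (1) reads

$$Q(V_k)=r_k\,P(V_k). \tag{3}$$

Since $V_1=V$, we have $Q=r_1P$. We show by induction that $r_k=r_1$ for all $k\le m$. If $k\ge2$ and $r_1=\dots=r_{k-1}$, then $r_1$ is free of $B_1\cup\dots\cup B_{k-1}$, which contains $V\setminus V_k$ by (2). Summing $Q=r_1P$ over the values of $V\setminus V_k$ therefore gives $Q(V_k)=r_1P(V_k)$. As $P(V_k)>0$, comparison with (3) gives $r_k=r_1$. Hence $r_1$ is free of $B_1\cup\dots\cup B_m=V$, so it is constant. Both $P$ and $Q=r_1P$ sum to one, so $Q=P$. ∎

For Example 1, the proof amounts to the chain

$$\frac{Q(1237)}{P(1237)}=\frac{Q(23)}{P(23)}=\frac{Q(1347)}{P(1347)}=\frac{Q(45)}{P(45)},$$

in which no variable occurs in every term.

*Remark 1.* Theorem 1 of [8] is printed without a positivity hypothesis, but Section 5 shows that one is needed. The proof in [8] divides, through its Lemma 2, by the table $P(B_k|A_k)$ of each selected database after the first. These divisions are defined exactly when $P(V_k)>0$ for $2\le k\le m$, which is our hypothesis.

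*Remark 2.* The proof does not use $Q\ge0$ when the ranges are finite. In that case, under the hypotheses of Theorem 1, $P$ is the only real solution of the linear equations (1) together with $\sum Q=1$. Thus $P$ can be computed from the tables by Gaussian elimination.

## 4 Necessity of the Condition

The algorithm in [8] reports non-identifiability when no database can be selected, but that direction is not proved there. It follows from the standard device of perturbing independent variables by a single interaction term.

**Theorem 2.** *Suppose that every variable has at least two values and that some run of the algorithm returns a nonempty set $W$. Then there are distinct positive distributions $P$ and $Q$ with $P(B_k|A_k)=Q(B_k|A_k)$ for all $k$.*

*Proof.* Let $P$ be a positive distribution under which the variables are independent. Fix a value $c_x$ for each $x\in W$, and put

$$h=\prod_{x\in W}\bigl(\mathbf 1\{x=c_x\}-P(x=c_x)\bigr),\qquad Q=(1+h)P.$$

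We have $0<|h|<1$. By independence, summing $hP$ over the values of any one variable in $W$ gives zero. So $Q$ is a positive distribution different from $P$.

If $W\not\subseteq V_k$, then summing over $V\setminus V_k$ removes $hP$, and $Q(V_k)=P(V_k)$. If $W\subseteq V_k$, then $W\subseteq A_k$, since otherwise Step 2 could select database $k$. In this case $Q(V_k)=(1+h)P(V_k)$ and $Q(A_k)=(1+h)P(A_k)$. In both cases the conditional tables agree. ∎

**Corollary 1.** *Suppose that every variable has at least two values. All positive distributions are identifiable by the databases if and only if the algorithm returns the empty set. Whether it does so is independent of the choices in Step 2.*

*Proof.* If some run returns the empty set, every positive distribution is identifiable by Theorem 1. If some run returns a nonempty set, some positive distribution is not identifiable by Theorem 2. Every run terminates, and these two conclusions exclude each other. ∎

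Theorem 2 concerns the class of positive distributions. It does not assert that every member of the class is unidentifiable when the algorithm fails.

## 5 An Example with Zero Probabilities

Let $V=\{X,Y\}$ consist of two binary variables, with databases $[X|Y]$ and $[Y|X]$. The algorithm deletes both variables and returns the empty set. For $0<\theta<1$, define

$$P_\theta(0,0)=1-\theta,\qquad P_\theta(1,1)=\theta,\qquad P_\theta(0,1)=P_\theta(1,0)=0.$$

Both marginals are positive, so both conditional tables are defined. Each table is the $2\times2$ identity matrix for every $\theta$, and hence no $P_\theta$ is identifiable. The positivity hypothesis therefore cannot be deleted from Theorem 1.
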